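# Optimal Majority Voting among Change Point Detectors That Share Observations in Multi-agent Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the restart vote in piecewise-stationary multi-agent bandits. Each agent runs a change point detector on the rewards of its neighborhood, and restarts when half of its neighbors raise an alarm. Because the voters share observations, their false alarms are dependent. On every graph, we show that the best false alarm exponent of the vote at a given detection delay is a vertex expansion: the smallest number of reward streams seen by any half of the neighbors. The Restarted Bayesian Online Change Point Detector (RBOCPD) falls short of this limit, on some graphs by a factor linear in the degree. At mean reward $1/2$ it attains exactly a quadratic relaxation of the expansion. As rewards become rare, its whole vote is worth a single voter. We add a screening step that attains the limit at all agents simultaneously and, with high probability, does not postpone the alarm. We also give finite-threshold bounds, show that for weak changes the voters must use the graph structure, and derive a group regret bound that improves with the expansion.

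## I. Introduction

In a piecewise-stationary multi-armed bandit (MAB), the mean rewards jump at unknown change points. A common strategy monitors every arm with a change point detector and restarts the learner after an alarm. A high threshold delays the restart, and a low one discards good estimates for no reason.

A network of agents can improve this trade-off. Cheng and Maghsudi [1] combine two forms of cooperation. Each agent pools the rewards of its neighbors in its detector, and each agent restarts according to a majority vote of its neighbors. Their analysis [1, Lemma 6] evaluates the vote as a binomial tail. With $\eta$ neighbors and individual false alarm probability $\delta$, this gives a false restart probability of order $\delta^{\lceil \eta/2\rceil}$.

The binomial formula requires independent votes, and pooling removes that independence. Every neighbor of an agent sees that agent's rewards, so one unlucky stream can mislead all the voters. We therefore ask how much a vote can achieve when the voters share their data, and which detector a voter should run.

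### A. Related Work

References [2], [3] combine single-agent bandit policies with change point detectors, and [4] introduces RBOCPD. Reference [5] studies decentralized non-stationary bandits with heterogeneous rewards, including the cost of communication delay.

Voting is well understood for *independent* sensors with known distributions. Reference [6] shows that unanimous agreement of local CUSUM tests is first-order optimal. References [7], [8] show that requiring $L$ simultaneous alarms multiplies the false alarm exponent by $L$. For dependent observations, optimal decentralized detection is NP-hard in general [9], and local likelihood ratio tests can be suboptimal [10]. Reference [11] bounds sums of indicators that share inputs. Applied directly to our votes, it gives no gain over one voter, because one stream is read by all of them. We know of no earlier determination of the optimal exponent for voters with overlapping observations.

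Several of our tools are borrowed. The simplest screen places the unanimity idea of [6] inside each voter. The converse uses a change of measure, as in [12]. The weighted divergence inequality in Appendix D is of Brascamp–Lieb type [13], and the quadratic relaxation is akin to Tanner's bound on expansion [14].

### B. Our Contribution

- We determine the optimal false alarm exponent of the vote on every graph, over all local detectors (Theorems 1 and 3, Corollary 1). One detector attains it for all agents, without knowing the means.
- We compute the exponent of the RBOCPD vote at mean $1/2$, in the rare-reward limit, and at every mean on regular graphs without short cycles (Theorem 2). On a regular graph, RBOCPD is strictly suboptimal whenever voting can help at all.
- We bound the optimal exponent from both sides at finite thresholds, using a trimmed expansion. For weak changes, detectors that treat all their streams alike can lose a factor linear in the degree (Theorem 4).
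- We give a bandit policy whose leading regret term decreases with the square root of the expansion (Corollary 2).

Section II formulates the problem. Section III describes the detector and the policy, and Section IV states their guarantees. Section V evaluates three networks, and Section VI concludes. The proofs are in the Appendix.

## II. Problem Formulation

There are $K$ agents, $M$ arms and $T$ rounds. The agents are the vertices of an undirected graph without isolated vertices. Agent $k$ has neighbor set $\mathcal N_k$ and degree $\eta_k$. Let
$$\mathcal B_j=\mathcal N_j\cup\{j\},\qquad n_j=|\mathcal B_j|,\qquad n=\max_j n_j,\qquad \mathcal B(S)=\bigcup_{j\in S}\mathcal B_j .$$
The group regret $R_T$ is the expected loss against the currently best arm, summed over agents and rounds.

Time is divided into *cycles*. In each cycle, every agent probes every arm once. Fix an arm, and let $X_t^v$ be the probe of agent $v$ in cycle $t$. We call $(X_t^v)_t$ *stream* $v$.

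**Assumption 1.** All rewards are independent Bernoulli variables. The mean $\mu_t\in(0,1)$ of $X_t^v$ is deterministic and does not depend on $v$.

A *local detector* at agent $j$ decides in each cycle whether to raise an alarm. It uses only the streams in $\mathcal B_j$ up to that cycle and private randomness. As in [1], alarms are not relayed.

**Definition 1 (Restart vote).** Fix a memory $d\ge0$. The vote of $j$ is *on* at cycle $t$ if $j$ raised an alarm in one of the cycles $t-d,\dots,t$. The vote *passes* at $k$ if at least $m_k=\lceil\eta_k/2\rceil$ of its neighbors' votes are on. A *quorum* of $k$ is a set $S\subseteq\mathcal N_k$ of size $m_k$. We write $\mathbb P_\mu$ for the law with constant mean $\mu$, and $\sigma_k$ for the $\mathbb P_\mu$-probability that the vote passes at $k$ in cycle $t$.

We compare detectors at equal delay. Below, $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence.

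**Definition 2 (Promptness).** Fix $\mu'\neq\mu$. Let $\mathbb P'$ be the law under which all streams have mean $\mu'$ in cycles $t-D+1,\dots,t$ and mean $\mu$ before. The detectors are *$(D,\varepsilon)$-prompt* if each vote is on at cycle $t$ with $\mathbb P'$-probability at least $1-\varepsilon$. The *evidence per stream* is $\gamma=D\,\mathrm{kl}(\mu',\mu)$.

**Definition 3 (Graph parameters).** For a quorum $S$, let
$$Q(S)=\min\Big\{\sum_v y_v^2:\ y\in\mathbb R^K,\ \sum_{v\in\mathcal B_j}y_v\ge n_j\ \text{ for all } j\in S\Big\}.$$
With minima over the quorums of $k$, define
$$U_k=\min_S\max_{j\in S}n_j,\qquad Q_k=\min_S Q(S),\qquad E_k=\min_S|\mathcal B(S)| .$$
We call $E_k$ the *expansion* at $k$. For $0<r\le\eta_k$ and $\theta\ge0$, the *trimmed expansion* $E_k(r,\theta)$ is the least size of a set $C$ of streams such that at least $r$ neighbors $j$ of $k$ satisfy $|\mathcal B_j\setminus C|\le\theta$.

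Thus $U_k$ is the number of streams seen by the median neighbor, and $E_k=E_k(m_k,0)$.

## III. The Screened-Coop-UCB Algorithm

**Notations.** Logarithms are natural. The detectors have a window of $W\ge2$ cycles and a threshold $g>0$ per stream. We take $d<W$ and $t\ge W+d$, and write $\iota=\log(8nW)$. For $x\in\mathbb R^K$, $\bar x_j$ is the average of $x$ over $\mathcal B_j$.

### A. Screened Bayesian Online Change Point Detector

The Laplace predictor assigns probability $\mathrm{Lp}(Y)=a!\,(\ell-a)!/(\ell+1)!$ to a binary string $Y$ of length $\ell$ with $a$ ones.

Let $F$ be a nonempty set of at most $n$ streams. A split $s\in\{1,\dots,W-1\}$ divides their samples from cycles $t-W+1,\dots,t$ into two parts. The part $Y_1$ comes from the first $s$ cycles, and $Y_2$ from the rest. Let $p_1,p_2$ be their empirical means. Define
$$\Lambda_t(F)=\max_s\log\frac{\mathrm{Lp}(Y_1)\mathrm{Lp}(Y_2)}{\mathrm{Lp}(Y_1Y_2)},\qquad G_t(F)=|F|\max_sJ_s(p_1,p_2),$$
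where
$$J_s(x,y)=s\,\mathrm{kl}(x,z)+(W-s)\,\mathrm{kl}(y,z),\qquad z=\frac{sx+(W-s)y}{W}.$$
Here $G_t$ is the generalized likelihood ratio statistic. Its noiseless value per stream is $\Gamma_t=\max_sJ_s(\bar\mu_1,\bar\mu_2)$, where $\bar\mu_1,\bar\mu_2$ average the true means over the two parts.

**RBOCPD** at agent $j$ raises an alarm when $\Lambda_t(\mathcal B_j)>n_jg$. This is the restart test of [1], [4] with hyperparameter $e^{-n_jg}$.

**Remark 1.** Unlike [1], we feed the detector only the probes, use a sliding window, and split only between cycles. Scaling the threshold by $n_j$ gives all voters the same first-order delay. On a regular graph it amounts to a common hyperparameter, as in [1].

The screen asks chosen subsets of the streams to show their own share of the evidence. Agent $j$ holds a family $\mathcal F_j$ of at most $n$ nonempty subsets of $\mathcal B_j$.

> **Algorithm 1: Screened RBOCPD at agent $j$, cycle $t$**
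> 1. If $\Lambda_t(\mathcal B_j)\le n_jg$, stay silent.
> 2. If $\sqrt{G_t(F)}<\sqrt{|F|g}-9\iota$ for some $F\in\mathcal F_j$, stay silent.
> 3. Otherwise, raise an alarm.

**Definition 4 (Test families).** The *singleton* families are $\mathcal F_j=\{\{v\}:v\in\mathcal B_j\}$.

The *balanced* families are built as follows. Given positive integers $a$ and $c$, agent $k$ visits its neighbors in a fixed order. It gives neighbor $j$ a block of $a$ streams of $\mathcal B_j$, each of which it has so far used fewer than $c$ times. If this is impossible, it skips $j$.

The pair $(a,c)$ is *admissible* if $ag>(36\iota)^2$ and fewer than $\eta_k/4$ neighbors are skipped. Agent $k$ uses an admissible pair that maximizes $a/c$, and gives no blocks if there is none. The family $\mathcal F_j$ consists of the blocks that $j$ receives.

Only $a\le n$ and $c\le\eta_k$ need to be tried. The construction takes polynomial time and uses only the two-hop neighborhood of $k$.

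### B. Screened-Coop-UCB Decision-Making Policy

> **Algorithm 2: Screened-Coop-UCB at agent $k$, with cycles of $H>M$ rounds and $d=0$**
>
> In each cycle $t$:
> 1. Probe arms $1,\dots,M$ and observe the neighbors' probes.
> 2. If $t\ge W$, run Algorithm 1 on each arm and send the alarms to the neighbors.
> 3. If the vote passes for some arm, and $k$ has not restarted in the previous $W$ cycles, restart by clearing the UCB statistics. The detectors are never cleared.
> 4. For the other $H-M$ rounds, play UCB1 [15] on the agent's own non-probe rewards since its last restart.

## IV. Performance Analysis

The asymptotic statements use the following regime, which holds for example with $W=\lceil g^2\rceil$.

**Assumption 2.** The graph and $\mu$ are fixed, $g\to\infty$, $W/g\to\infty$, and $\iota^2/g\to0$. The memory $d<W$ is arbitrary.

We write $\underline e_k(\mu)$ and $\overline e_k(\mu)$ for the lower and upper limits of $g^{-1}\log(1/\sigma_k)$. A single detector that pools $n_j$ streams has exponent $n_j$, by Lemmas 3 and 4 in Appendix D. The exponent therefore counts how many streams the vote is worth.

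**Lemma 1 (False alarms of one test).** We have $G_t(F)-2\iota\le\Lambda_t(F)\le G_t(F)+\iota$. Moreover, for every $x$,
$$\mathbb P_\mu\Big(\max_{t-d\le u\le t}G_u(F)\ge x\Big)\le e^{4\iota-x}.$$

*Proof:* See Appendix A.

**Lemma 2 (Concentration of the evidence).** For every sequence of means and every $b>0$, with probability at least $1-4We^{-b}$,
$$\Big|\sqrt{G_t(F)}-\sqrt{|F|\Gamma_t}\Big|\le2\sqrt{b\iota}.$$

*Proof:* See Appendix B.

**Theorem 1 (Limits of the vote).** Let arbitrary local detectors be $(D,\varepsilon)$-prompt.

(a) If $m_k\varepsilon<1$, then $\log(1/\sigma_k)\le(\gamma E_k+\log2)/(1-m_k\varepsilon)$.

(b) If $\varepsilon\le1/20$, then $\log(1/\sigma_k)\le2\gamma\,E_k\big(\tfrac{3\eta_k}4,\tfrac1{50\gamma}\big)+2\log2$.

*Proof:* See Appendix C.

**Theorem 2 (Exponent of the RBOCPD vote).** Let all agents run unscreened RBOCPD under Assumption 2.

(a) For every $\mu$, $\ U_k\le\underline e_k(\mu)\le\overline e_k(\mu)\le Q_k\le E_k$.

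(b) $\underline e_k(1/2)=\overline e_k(1/2)=Q_k$.

(c) $\overline e_k(\mu)\to U_k$ as $\mu\to0$ or $\mu\to1$.

(d) If the graph is $\eta$-regular with no cycle of length 3 or 4, then
$$\underline e_k(\mu)=\overline e_k(\mu)=\inf_{a,b}\frac{\mathrm{kl}(a,\mu)+m_k\eta\,\mathrm{kl}(b,\mu)}{\mathrm{kl}\big(\frac{a+\eta b}{\eta+1},\mu\big)},$$
where the infimum is over $a,b\in[0,1]$ with a nonzero denominator.

(e) If the graph is regular and $E_k>n$, then $Q_k<E_k$.

*Proof:* See Appendix D.

**Remark 2.** On a regular graph, one voter has false alarm probability $\delta=e^{-(n+o(1))g}$. By (c), for every $\zeta>0$ and all small enough $\mu$, eventually $\sigma_k\ge\delta^{1+\zeta}$. The binomial formula instead predicts $\delta^{m_k+o(1)}$. The cause is a burst of successes in the stream of $k$, which all voters see. Small means are typical of click data.

**Theorem 3 (Screened RBOCPD).** Let all agents run Algorithm 1, with any $g$ and $W$.

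(a) Fix any test families, sequence of means, agent $j$ and cycle $t$. With probability at least $1-(8nW)^{-3}$, Algorithm 1 makes the same decision as RBOCPD, and this decision is an alarm if $\sqrt{\Gamma_t}\ge\sqrt g+6\iota/\sqrt{n_j}$.

(b) With the singleton families, for every $k$ and $\mu$,
$$\sigma_k\le2^{\eta_k}\exp\big(-E_k\,(g-18\iota\sqrt g-4\iota)\big).$$

(c) With the balanced families, for every $k$ and $\mu$,
$$\log\frac1{\sigma_k}\ge\frac g{20}\,E_k\Big(\frac{\eta_k}4,\frac{(36\iota)^2}g\Big).$$

*Proof:* See Appendix E.

By (a), with probability at least $1-W^{-2}$, an agent's screen alters none of its decisions in the $W$ cycles after a change.

**Corollary 1 (Optimality).**

(a) Under Assumption 2, for every $\mu'\ne\mu$ and $\zeta>0$, both RBOCPD and Algorithm 1 are $(D,o(1))$-prompt with $D=\lceil(1+\zeta)g/\mathrm{kl}(\mu',\mu)\rceil$. Any local detectors with this property, even for a single $\mu'$, have $\overline e_k(\mu)\le E_k$. Algorithm 1 with the singleton families has
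$$\underline e_k(\mu)=\overline e_k(\mu)=E_k\qquad\text{for all }k\text{ and }\mu .$$

(b) Given $D$, $\mu$ and $\mu'$, let $W=2D$ and $g=\mu(1-\mu)\gamma/4$. If $n_jg\ge36\iota^2$ for all $j$, then Algorithm 1 is $(D,(8nW)^{-3})$-prompt.

*Proof:* See Appendix F.

**Remark 3.** By Corollary 1(b), Theorems 1(b) and 3(c) bound the best finite-threshold exponent from both sides by $\gamma$ times a trimmed expansion. The two sides differ in constants depending on $\mu$, in a factor $\iota^2$ in the trimming, and in the fraction of neighbors. They can be far apart if the trimmed expansion jumps between these parameter values.

RBOCPD and the singleton screen are *symmetric*: their decisions are invariant under permutations of the streams in $\mathcal B_j$. The singleton screen is useful only when each stream carries much evidence. The next result shows that no symmetric detector avoids this restriction.

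The *rook graph* has the cells of a $q\times q$ array as vertices. Two cells are adjacent when they share a row or a column, so $n=2q-1$.

**Theorem 4 (Weak changes require the graph).** Consider the rook graph with $q\ge60$. Let $\mu,\mu'\in[1/4,3/4]$ and $\gamma\le1/(250\log n)$.

(a) Any symmetric $(D,\frac1{4q})$-prompt detectors have $\log(1/\sigma_k)\le32q\gamma+2\log2$.

(b) There are absolute constants $c_1,c_2>0$ such that, if $q\gamma\ge c_1\log^2(qD)$, then Algorithm 1 with the balanced families, tuned as in Corollary 1(b), is $(D,\frac1{4q})$-prompt and has $\log(1/\sigma_k)\ge c_2q^2\gamma$.

*Proof:* See Appendix G.

**Corollary 2 (Group regret).** Suppose that there are at most $N$ stationary segments, that each change moves some mean by at least $\Delta$, and that all nonzero suboptimality gaps are at least $\Delta_{\min}$. Let $E=\min_kE_k$. Run Algorithm 2 with the singleton families and
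$$g=\frac{3\log T}E,\qquad W=\lceil\log^2T\rceil,\qquad D=\Big\lceil\frac g{\Delta^2}\Big\rceil,\qquad H=M+\Big\lceil\sqrt{\frac{MT}{ND}}\Big\rceil .$$
Suppose that every segment lasts at least $3WH$ rounds, and that $T$ exceeds a constant depending only on the graph and $\Delta$. Then, with probability at least $1-1/T$, every agent restarts exactly once after each change and never otherwise. Moreover,
$$R_T=\mathcal O\left(K\sqrt{\frac{NMT\log T}{E\,\Delta^2}}+KNM\Big(\frac1{\Delta_{\min}}+\frac1{\Delta^2}\Big)\log T\right)$$
with an absolute implied constant.

*Proof:* See Appendix H.

The optimality in Corollary 1 concerns the vote. We do not claim that this regret bound is minimax optimal.

## V. Examples

Table I gives the exponents on three regular networks, with $m=m_k$. The entries are exact evaluations, and we report no simulations.

**Table I. Number of streams that the vote is worth.**

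| Network | RBOCPD, $\mu\to0$ ($U_k$) | RBOCPD, $\mu=\frac12$ ($Q_k$) | Screened, optimal ($E_k$) | Binomial formula ($mn$) |
|---|---|---|---|---|
| Complete | $K$ | $K$ | $K$ | $mK$ |
| $\eta$-regular, girth $\ge5$ | $\eta+1$ | $\frac{m(\eta+1)^2}{m+\eta}$ | $m\eta+1$ | $m(\eta+1)$ |
| Rook, $q\ge5$ | $2q-1$ | $\frac{(2q-1)^2}{q+1}$ | $q^2-\lfloor\frac{(q-1)^2}4\rfloor$ | $(q-1)(2q-1)$ |

The values of $Q_k$ follow from Lagrangian duality, which gives
$$Q(S)=\max_{\lambda\ge0}\Big[2\sum_{j\in S}\lambda_jn_j-\sum_{i,j\in S}\lambda_i\lambda_j|\mathcal B_i\cap\mathcal B_j|\Big].$$
If all pairwise overlaps equal $o$, the value is $mn^2/(n+(m-1)o)$. Smaller overlaps can only increase it. In the first two networks, $o=K$ and $o=1$. In the rook graph the overlaps are at most $q$, with equality when $S$ is the rest of the row of $k$.

For the expansion of the rook graph, take $a$ voters from the row of $k$ and $b=q-1-a$ from its column. They leave $ab$ cells unseen if $a,b\ge1$, and $q-1$ cells otherwise.

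On the rook graph, the RBOCPD vote is thus worth fewer than two voters at every $q$ and $\mu$. The screened vote is worth about $3q/8$ voters. Since always $E_k\le m_kU_k$, no graph has a gap of larger order in the degree.

## VI. Conclusion

The best exponent of a majority vote equals the number of distinct streams seen by its least informed quorum. RBOCPD misses this value because a large deviation in a few shared streams can imitate a small change in all of them. Screening removes such alarms at no first-order cost in delay.

The exact exponent of unscreened RBOCPD on general graphs at $\mu\ne1/2$ remains open, as does the gap in Remark 3. The constants in the screen were chosen for the proofs and would need calibration in practice.

## Appendix

We use the standard bounds $2(x-y)^2\le\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ and three facts.

**Fact 1 (Data processing).** For laws $\widetilde{\mathbb P},\mathbb P$ and an event $A$ with $\widetilde{\mathbb P}(A)>0$,
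$$\log\frac1{\mathbb P(A)}\le\frac{\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P)+\log2}{\widetilde{\mathbb P}(A)}.$$

**Fact 2 (Chernoff–Hoeffding bound [16]).** Let $p$ be the empirical mean of $\ell$ independent Bernoulli variables whose means average to $\bar\mu$. Then $\mathbb P(p=x)\le e^{-\ell\,\mathrm{kl}(x,\bar\mu)}$ and $\mathbb P(\ell\,\mathrm{kl}(p,\bar\mu)\ge b)\le2e^{-b}$.

**Fact 3 ([11, Theorem 1.1]).** Let $Z_1,\dots,Z_\eta$ be indicator functions of independent inputs, where each input affects at most $c$ of them. Let $p$ be the average of their means. For $p<x\le1$,
$$\mathbb P\Big(\sum_jZ_j\ge x\eta\Big)\le e^{-\eta\,\mathrm{kl}(x,p)/c}.$$

### A. Proof of Lemma 1

Let $\mathsf h$ be the binary entropy. The bounds $e^{\ell\mathsf h(a/\ell)}/(\ell+1)\le\binom\ell a\le e^{\ell\mathsf h(a/\ell)}$ give
$$-\log(\ell+1)\le\log\mathrm{Lp}(Y)+\ell\,\mathsf h(a/\ell)\le0 .$$
Also $\log(\ell+1)\le\iota$ for $\ell\le nW$, and
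$$J_s(x,y)=W\mathsf h(z)-s\,\mathsf h(x)-(W-s)\,\mathsf h(y).\tag{1}$$
Together these prove the first claim.

The point $z$ minimizes $s\,\mathrm{kl}(x,\cdot)+(W-s)\,\mathrm{kl}(y,\cdot)$, so
$$J_s(x,y)\le s\,\mathrm{kl}(x,\mu)+(W-s)\,\mathrm{kl}(y,\mu).\tag{2}$$
Fix $u$ and $s$. By (2) and Fact 2, each value of $(p_1,p_2)$ with $|F|J_s(p_1,p_2)\ge x$ has probability at most $e^{-x}$. There are at most $W^2(nW)^2\le e^{4\iota}$ choices of $(u,s,p_1,p_2)$. ∎

### B. Proof of Lemma 2

We first show that $\sqrt{J_s}$ is Lipschitz in the coordinate $\varphi(x)=\arcsin\sqrt x$.

Let $x\in(0,1)$ and $x\ne y$. Let $V$ be the log-likelihood ratio of Bernoulli$(x)$ to Bernoulli$(z)$, evaluated at a Bernoulli$(x)$ sample. Then $\mathbb EV=\mathrm{kl}(x,z)$ and $\mathbb Ee^{-V}=1$. Also $V\le\log W$, because $z\ge x/W$ and $1-z\ge(1-x)/W$.

For all real $v$ we have $e^{-v}+v-1\ge v^2/(2+\max\{v,0\})$. Since $2+\log W\le\iota$,
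$$x(1-x)(\operatorname{logit}x-\operatorname{logit}z)^2=\operatorname{Var}V\le\mathbb EV^2\le\iota\,\mathrm{kl}(x,z).$$
By (1), $\partial_xJ_s=s(\operatorname{logit}x-\operatorname{logit}z)$. Moreover $dx/d\varphi=2\sqrt{x(1-x)}$ and $J_s\ge s\,\mathrm{kl}(x,z)$. Hence $|\partial_\varphi\sqrt{J_s}|\le\sqrt{s\iota}$.

By continuity, $\sqrt{J_s}$ is $\sqrt{s\iota}$-Lipschitz in $\varphi(x)$ everywhere. In the same way it is $\sqrt{(W-s)\iota}$-Lipschitz in $\varphi(y)$.

Next, Jensen's inequality gives
$$\mathrm{kl}(x,x')\ge-2\log\big(\sqrt{xx'}+\sqrt{(1-x)(1-x')}\big)=-2\log\cos(\varphi(x)-\varphi(x'))\ge(\varphi(x)-\varphi(x'))^2 .$$
Therefore
$$\sqrt{|F|}\,\Big|\sqrt{J_s(p_1,p_2)}-\sqrt{J_s(\bar\mu_1,\bar\mu_2)}\Big|\le\sqrt{\iota|F|s\,\mathrm{kl}(p_1,\bar\mu_1)}+\sqrt{\iota|F|(W-s)\,\mathrm{kl}(p_2,\bar\mu_2)} .$$
By Fact 2, with probability at least $1-4We^{-b}$ the right side is at most $2\sqrt{b\iota}$ for all $s$. Taking maxima over $s$ completes the proof. ∎

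### C. Proof of Theorem 1

For a set $C$ of streams, let $\widetilde{\mathbb P}$ be the law under which only the streams in $C$ change as in Definition 2. Then $\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P_\mu)=|C|\gamma$.

(a) Take $C=\mathcal B(S)$ for a quorum $S$ attaining $E_k$. The observations of each $j\in S$ have the same law under $\widetilde{\mathbb P}$ and $\mathbb P'$. The vote therefore passes with $\widetilde{\mathbb P}$-probability at least $1-m_k\varepsilon$. Apply Fact 1.

(b) Let $C$ attain $E_k(3\eta_k/4,1/(50\gamma))$. Consider the $r\ge3\eta_k/4$ neighbors with $|\mathcal B_j\setminus C|\le1/(50\gamma)$.

For each of them, the divergence of $\mathbb P'$ from $\widetilde{\mathbb P}$ on its observations is at most $1/50$. By Pinsker's inequality, its vote is off with $\widetilde{\mathbb P}$-probability at most $\varepsilon+0.1\le0.15$.

If the vote at $k$ fails, more than $r-\eta_k/2\ge r/3$ of these votes are off. By Markov's inequality this has probability at most $0.45$. Apply Fact 1. ∎

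### D. Proof of Theorem 2

For a nonempty set $S$ of agents, let $\sigma(S)$ be the $\mathbb P_\mu$-probability that all their RBOCPD votes are on at cycle $t$. With maxima over quorums,
$$\max_S\sigma(S)\le\sigma_k\le2^{\eta_k}\max_S\sigma(S).$$
It thus suffices to bound the exponent of $\sigma(S)$. Both lemmas below are under Assumption 2.

**Lemma 3.** For every $x\in[0,1]^K$ with $\kappa=\min_{j\in S}\mathrm{kl}(\bar x_j,\mu)>0$,
$$\limsup\frac1g\log\frac1{\sigma(S)}\le\frac1\kappa\sum_v\mathrm{kl}(x_v,\mu).$$

*Proof:* Fix $\zeta>0$ and let $D=\lceil(1+\zeta)g/\kappa\rceil$. Under $\widetilde{\mathbb P}$, give stream $v$ mean $x_v$ in the last $D$ cycles and mean $\mu$ before.

Consider $j\in S$ and the split $s=W-D$. Since $D\to\infty$ and $D/W\to0$, we have $p_2\to\bar x_j$ and $z\to\mu$ in probability. Hence, with probability tending to one,
$$G_t(\mathcal B_j)\ge n_jD\,\mathrm{kl}(p_2,z)\ge(1+\zeta/2)n_jg .$$
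By Lemma 1 and $\iota=o(g)$, all agents in $S$ then raise an alarm. Apply Fact 1 with $\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P_\mu)=D\sum_v\mathrm{kl}(x_v,\mu)$, and let $\zeta\to0$. ∎

**Lemma 4.** Suppose that weights $w_j\ge0$ satisfy
$$\sum_{j\in S}w_jn_j\,\mathrm{kl}(\bar x_j,\mu)\le\sum_v\mathrm{kl}(x_v,\mu)\qquad\text{for all }x\in[0,1]^K.\tag{3}$$
Then $\liminf g^{-1}\log(1/\sigma(S))\ge\sum_{j\in S}w_jn_j$.

*Proof:* Suppose that all votes in $S$ are on. By Lemma 1, each $j\in S$ has a cycle and a split at which $n_jJ_s(p_1,p_2)\ge n_jg-\iota$. Fix these cycles and splits, for which there are at most $W^{2|S|}$ choices.

The window ends and the splits cut the last $W+d$ cycles into at most $3|S|+1$ intervals $I$. Let $x_v(I)$ be the empirical mean of stream $v$ on $I$. By (2) and convexity,
$$n_jg-\iota\le\sum_I|I|\,n_j\,\mathrm{kl}(\bar x_j(I),\mu).$$
Multiply by $w_j$, sum over $j$, and apply (3) on each interval:
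$$\sum_jw_j(n_jg-\iota)\le\sum_I\sum_v|I|\,\mathrm{kl}(x_v(I),\mu).$$
By independence and Fact 2, each array $(x_v(I))$ that satisfies this inequality has probability at most $\exp(-\sum_jw_j(n_jg-\iota))$. There are at most $(2W)^{(3|S|+1)K}$ arrays. Both counting factors are $e^{o(g)}$. ∎

We now prove the five claims.

**(a)** Put weight one on a voter in $S$ with the largest $n_j$, and zero on the others. Then (3) holds by convexity, so $\underline e_k\ge U_k$.

For the upper bound, let $y$ attain $Q(S)$, so that $\bar y_j\ge1$ for $j\in S$. Apply Lemma 3 with $x_v=\mu+\zeta y_v$. As $\zeta\to0$, its bound tends to $\sum_vy_v^2/\min_{j\in S}\bar y_j^2\le Q(S)$.

Finally, the indicator of $\mathcal B(S)$ is feasible for $Q(S)$, so $Q_k\le E_k$.

**(b)** Let $y^*$ be the unique minimizer for $Q(S)$. The Karush–Kuhn–Tucker conditions give $\lambda_j\ge0$ with
$$y^*=\sum_{j\in S}\lambda_j\mathbf 1_{\mathcal B_j},\qquad\sum_{v\in\mathcal B_j}y^*_v=n_j\ \text{ whenever }\lambda_j>0 .\tag{4}$$
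In particular $Q(S)=\sum_j\lambda_jn_j$. We show that $w=\lambda$ satisfies (3) at $\mu=1/2$.

If $\lambda_j>0$, then $y^*$ is positive on $\mathcal B_j$. By Cauchy–Schwarz and (4), every $y\in\mathbb C^K$ then satisfies $n_j|\bar y_j|^2\le\sum_{v\in\mathcal B_j}|y_v|^2/y^*_v$. Multiplying by $\lambda_j$, summing, and using (4) again gives
$$\sum_j\lambda_jn_j|\bar y_j|^2\le\sum_v|y_v|^2 .$$
Give the points $j$ the masses $\lambda_jn_j$, and give the streams counting measure. The map $y\mapsto(\bar y_j)_j$ is then a contraction in $L^2$. Being an average, it is also a contraction in $L^\infty$. By the Riesz–Thorin theorem,
$$\sum_j\lambda_jn_j|\bar y_j|^{2i}\le\sum_v|y_v|^{2i}\qquad\text{for all integers }i\ge1 .$$
For $|y|\le1$ we have the expansion
$$\mathrm{kl}\Big(\frac{1+y}2,\frac12\Big)=\sum_{i\ge1}\frac{y^{2i}}{2i(2i-1)},$$
whose coefficients are positive. Summing the inequalities with these coefficients at $y_v=2x_v-1$ yields (3). Lemma 4 and part (a) complete the proof.

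**(c)** Let $S$ attain $U_k$. Apply Lemma 3 with $x_k=1$ and $x_v=\mu$ for $v\ne k$. Then $\sum_v\mathrm{kl}(x_v,\mu)=\log(1/\mu)$.

Every $\mathcal B_j$ with $j\in S$ contains $k$. Hence $\mathrm{kl}(\bar x_j,\mu)=n_j^{-1}\log(1/\mu)+\mathcal O(1)$ as $\mu\to0$, and the bound of Lemma 3 tends to $\max_{j\in S}n_j=U_k$. Exchanging zeros and ones gives the case $\mu\to1$.

**(d)** Let $\psi$ be the infimum. The sets $\mathcal B_j\setminus\{k\}$ for $j\in S$ are disjoint and have size $\eta$. Apply Lemma 3 with $x$ equal to $a$ at $k$, to $b$ on these sets, and to $\mu$ elsewhere. This gives $\overline e_k\le\psi$.

Conversely, take any $x$, and let $b_j$ be its average over $\mathcal B_j\setminus\{k\}$. By the definition of $\psi$ and convexity,
$$\frac\psi{m_k}\mathrm{kl}(\bar x_j,\mu)\le\frac{\mathrm{kl}(x_k,\mu)}{m_k}+\eta\,\mathrm{kl}(b_j,\mu)\le\frac{\mathrm{kl}(x_k,\mu)}{m_k}+\sum_{v\in\mathcal B_j\setminus\{k\}}\mathrm{kl}(x_v,\mu).$$
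Summing over $j\in S$ gives (3) with $w_j=\psi/(m_kn)$. By Lemma 4, $\underline e_k\ge\psi$.

**(e)** Suppose that $Q_k=E_k$, and let $S$ attain $E_k$. Then $Q(S)=|\mathcal B(S)|$, so $y^*=\mathbf 1_{\mathcal B(S)}$ by uniqueness. Evaluating (4) at $k$ gives $\sum_j\lambda_j=1$. Each $v\in\mathcal B(S)$ must therefore lie in every $\mathcal B_j$ with $\lambda_j>0$. Hence $E_k=n$. ∎

### E. Proof of Theorem 3

**(a)** Apply Lemma 2 with $b=4\iota$ to $\mathcal B_j$ and to each set in $\mathcal F_j$. Except with probability $(n+1)4We^{-4\iota}\le(8nW)^{-3}$, all these sets satisfy
$$\Big|\sqrt{G_t(F)}-\sqrt{|F|\Gamma_t}\Big|\le4\iota .$$
We work on this event.

If RBOCPD is silent, so is Algorithm 1. If RBOCPD raises an alarm, then $G_t(\mathcal B_j)\ge n_jg-\iota$ by Lemma 1. Since $\iota>1$, it follows that $\sqrt{n_j\Gamma_t}\ge\sqrt{n_jg}-5\iota$. Multiplying by $\sqrt{|F|/n_j}\le1$ gives $\sqrt{|F|\Gamma_t}\ge\sqrt{|F|g}-5\iota$. Hence every $F\in\mathcal F_j$ passes the screen.

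Finally, if $\sqrt{\Gamma_t}\ge\sqrt g+6\iota/\sqrt{n_j}$, then $G_t(\mathcal B_j)\ge(\sqrt{n_jg}+2\iota)^2>n_jg+2\iota$. By Lemma 1, RBOCPD raises an alarm.

**(b)** Let $g'=g-18\iota\sqrt g-4\iota$. The claim is trivial if $g'\le0$, so assume $g'>0$. Then $\sqrt g>9\iota$.

Suppose that all votes of a quorum $S$ are on. Every $v\in\mathcal B(S)$ then has
$$\max_{t-d\le u\le t}G_u(\{v\})\ge(\sqrt g-9\iota)^2\ge g'+4\iota .$$
These events are independent across $v$, and each has probability at most $e^{-g'}$ by Lemma 1. Use $|\mathcal B(S)|\ge E_k$ and sum over the quorums.

**(c)** Write $\eta=\eta_k$, $\theta=(36\iota)^2/g$, $a_0=\lfloor\theta\rfloor+1$ and $E'=E_k(\eta/4,\theta)$. We may assume $E'>0$. We first find an admissible pair with
$$\frac ac\ge\frac{E'}{2\eta}.\tag{5}$$

*Case $E'<\eta a_0$.* Take $a=a_0$ and $c=\lfloor\eta a/E'\rfloor+1$. Then $c\le2\eta a/E'$, so (5) holds. Let $C$ be the set of streams that end up being used $c$ times. We have $|C|\le\eta a/c<E'$. A skipped neighbor has at most $a-1\le\theta$ streams outside $C$. By the definition of $E'$, fewer than $\eta/4$ neighbors are skipped.

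*Case $E'\ge\eta a_0$.* Take $a=\lfloor E'/\eta\rfloor\ge a_0$ and $c=1$, so (5) holds. Suppose that some neighbor is skipped. Let $C$ be the union of all blocks and of the sets $\mathcal B_j$ of the skipped neighbors. Each block has $a$ streams, and each skipped neighbor adds at most $a-1$ more. Hence $|C|<\eta a\le E'$, and again fewer than $\eta/4$ neighbors are skipped.

The pair used by $k$ therefore satisfies (5). Let $Z_j$ indicate that the block given by $k$ to $j$ passes its test in one of the cycles $t-d,\dots,t$. Set $Z_j=0$ if $j$ was skipped. Since $\sqrt{ag}>36\iota$, a block $F$ that passes has $G_u(F)\ge9ag/16$. By Lemma 1,
$$\mathbb P_\mu(Z_j=1)\le e^{4\iota-9ag/16}\le e^{-ag/2}.$$
If the vote passes at $k$, then $\sum_jZ_j\ge\eta/4$. Each stream affects at most $c$ of the $Z_j$. For $p\le e^{-ag/2}$ we have $\mathrm{kl}(1/4,p)\ge ag/8-\log2\ge ag/10$. Fact 3 and (5) now give
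$$\log\frac1{\sigma_k}\ge\frac{\eta ag}{10c}\ge\frac{gE'}{20}.\qquad∎$$

### F. Proof of Corollary 1

(a) Under $\mathbb P'$, the split $s=W-D$ gives
$$\Gamma_t\ge D\,\mathrm{kl}\big(\mu',\mu+\tfrac DW(\mu'-\mu)\big)=(1+\zeta+o(1))g .$$
Since $\iota=o(\sqrt g)$, Theorem 3(a) gives promptness of both detectors.

For any detectors with this promptness, Theorem 1(a) gives $\overline e_k\le(1+\zeta)E_k$ for every $\zeta>0$. For the singleton screen, Theorem 3(b) gives $\underline e_k\ge E_k$.

(b) Pinsker's inequality gives
$$J_s(x,y)\ge2(x-y)^2\,\frac{s(W-s)}W.\tag{6}$$
With $s=D$ and $W=2D$, we obtain $\Gamma_t\ge D(\mu'-\mu)^2\ge\mu(1-\mu)\gamma=4g$. Thus $\sqrt{\Gamma_t}\ge2\sqrt g\ge\sqrt g+6\iota/\sqrt{n_j}$, and Theorem 3(a) applies. ∎

### G. Proof of Theorem 4

**(a)** We alter only the row of $k$, in a way that a symmetric voter cannot distinguish from a change of all streams.

*Step 1: the changed stream is close to a mixture.* Let $P_0$ and $P_1$ be the laws of one stream up to cycle $t$ under $\mathbb P_\mu$ and $\mathbb P'$. Let $L=dP_1/dP_0$ and $\Delta=|\mu'-\mu|$, so that $D\Delta^2\le\gamma/2$. Expectations in Steps 1 and 2 are under $P_0$.

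The variable $\log L$ is a sum of $D$ independent terms, each with range at most $16\Delta/3$. Their squared ranges sum to at most $15\gamma$. Its mean is $-D\,\mathrm{kl}(\mu,\mu')\ge-8\gamma/3\ge-0.1$. Since $\log(2/3)<-0.4$, Hoeffding's inequality gives
$$P_0(L<2/3)\le\exp\Big(-\frac{2(0.3)^2}{15\gamma}\Big)\le n^{-3}.$$
Put $\rho=\mathbb E(2-3L)_+\le2n^{-3}$. Let $R$ be the law with density $f=(3L-2)_+/(1+\rho)$ with respect to $P_0$. The total variation distance between $\frac23P_0+\frac13R$ and $P_1$ is
$$\tfrac16\,\mathbb E|f-(3L-2)|\le\rho/3\le n^{-3}.$$

*Step 2: the cost of $R$.* By Jensen's and Bernoulli's inequalities,
$$\mathrm{KL}(R\|P_0)\le\log\mathbb Ef^2\le\log\big(1+9(\mathbb EL^2-1)\big)\le9\log\mathbb EL^2\le\frac{9D\Delta^2}{\mu(1-\mu)}\le24\gamma .$$

*Step 3: the change of measure.* Draw $Z\sim\mathrm{Bin}(n,1/3)$. Under $\widetilde{\mathbb P}$, give the law $R$ to the first $\min\{Z,q\}$ streams in the row of $k$, and the law $P_0$ to all other streams, independently. By convexity,
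$$\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P_\mu)\le\frac n3\cdot24\gamma=8n\gamma .$$
Also $Z>q$ has probability at most $e^{-n/18}$, by Hoeffding's inequality.

When $Z\le q$, each voter in that row sees $Z$ streams with law $R$ and $n-Z$ streams with law $P_0$. Up to order, this is how $n$ independent streams with law $\frac23P_0+\frac13R$ are generated. By symmetry, Step 1 and promptness, its vote is off with $\widetilde{\mathbb P}$-probability at most
$$\frac1{4q}+e^{-n/18}+n^{-2}.$$
These $q-1$ voters form a quorum. For $q\ge60$, a union bound shows that all their votes are on with probability at least $1/2$. Fact 1 gives $\log(1/\sigma_k)\le16n\gamma+2\log2$, and $n<2q$.

**(b)** Here $W=2D$ and $g\ge3\gamma/64$. For $c_1$ large enough, $\theta=(36\iota)^2/g\le q/2$. In particular $ng\ge36\iota^2$, so Corollary 1(b) gives promptness.

Among any $\eta_k/4=(q-1)/2$ or more neighbors of $k$, at least $(q-1)/4$ lie on one line through $k$. The perpendicular lines through them are disjoint, and each is seen by its voter. Hence
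$$E_k(\eta_k/4,\theta)\ge\frac{(q-1)(q-\theta)}4\ge\frac{q(q-1)}8 .$$
Apply Theorem 3(c). ∎

### H. Proof of Corollary 2

Here $\iota=\mathcal O(\log\log T)$, so $\iota^2=o(g)$. Also $D=o(W)$.

*False restarts.* Call a pair of a cycle and an arm *quiet* if all probes of that arm in the window have the same mean. By Theorem 3(b), the vote passes at a given agent and quiet pair with probability at most $T^{-3+o(1)}$. There are at most $T$ such pairs. So, except with probability $T^{-2+o(1)}$, no vote passes at a quiet pair.

On this event, each restart follows a change. If the change occurs in cycle $c$, the restart lies in cycles $c,\dots,c+W-1$. Step 3 of Algorithm 2 allows at most one restart there. Its waiting period ends before the next change.

*Detection.* In cycle $c+D$, an arm that moved by at least $\Delta$ has $D$ or $D+1$ probes per stream after the change. By (6), $\Gamma_{c+D}\ge(2-o(1))g$. By Theorem 3(a), all neighbors of a given agent then raise an alarm, except with probability $n(8nW)^{-3}\le1/W$.

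In cycle $c+\lfloor W/2\rfloor$, (6) gives $\Gamma\ge\Delta^2W/3$. Apply Lemma 2 with $b=4\log T$. The deviation $2\sqrt{b\iota}$ is $o(\sqrt W)$, and $g=o(W)$. Hence all agents raise an alarm in that cycle, except with probability $T^{-4+o(1)}$.

A union bound proves the claim on restarts. On that event, the expected number of cycles lost between a change and an agent's restart is at most $D+1+W\cdot(1/W)=D+2$.

*Regret.* The regret of one agent has four sources.

- The failure event contributes at most $1$.
- The probes contribute at most $M\lceil T/H\rceil$.
- The detection delays contribute at most $NH(D+2)$.
- The other rounds form at most $N$ uninterrupted stationary runs of UCB1. The restarts depend only on the probes, which are independent of the rewards used by UCB1. By [15, Theorem 1], each run contributes at most $M(8\log T/\Delta_{\min}+5)$.

With the chosen $H$, the second and third terms sum to $\mathcal O(\sqrt{NMTD}+NMD)$. Substitute $D=\mathcal O(\log T/(E\Delta^2))$ and sum over the agents. ∎
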